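# A Classification of the Losses that Preserve Relative Error under Inference-Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier often has to obey requirements that were unknown during training, and the cheapest way to enforce them is to mask the forbidden labels. Nishino, Nakamura and Yasuda (2024) asked which losses guarantee that masking never increases the *relative error*, the gap to the best possible model. Their necessary and sufficient condition must be verified over all hypotheses, distributions and constraints, and does not say which losses satisfy it. We solve this condition for real-analytic losses under two non-degeneracy assumptions, for any number $K\ge3$ of classes. When scores are masked, a symmetric loss preserves the relative error if and only if it has one-versus-rest form. When probabilities are masked, optimal models stay optimal exactly for an explicit family of power losses, and only cross-entropy, possibly with soft targets, preserves the relative error. Among proper losses, cross-entropy is the unique solution even without smoothness or non-degeneracy. We also classify the case of zero masked probability for $K\ge4$, and bound the error amplification of the power losses.

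## 1. Introduction

Deployed prediction systems must respect rules about safety, law or user preference, and these rules change more often than models are retrained. A common remedy is to keep the model fixed and suppress the outputs that break a rule. This is called *inference time verification* (ITV) (Nishino et al., 2022). It is useful only if a nearly optimal model remains nearly optimal among the models that obey the rule.

Nishino et al. (2024) formalized this requirement as the *preservation of relative error*. Their main result (Theorem 4.3) states that a loss has this property if and only if (i) masking an optimal hypothesis gives an optimal constrained hypothesis, and (ii) masking never widens the gap between a hypothesis and the optimal one. They verified both conditions for the one-versus-rest (OVR) loss when forbidden scores are set to $-M$, and for the cross-entropy (CE) loss when forbidden probabilities are set to a small $\delta$. However, once (i) holds, condition (ii) is the preservation inequality itself. The theorem thus leaves open what form a preserving loss must take, and whether (ii) adds anything to (i).

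This paper replaces the two conditions with explicit formulas. We first consider *regular* losses, which are, roughly, analytic losses whose optimal outputs determine the class probabilities. For score masks and symmetric losses, condition (i) alone forces the OVR form, so (ii) is redundant (Theorem 4.4). For probability masks, (i) holds exactly for the *power losses*, and (ii) selects the exponent zero, which is CE with soft targets (Theorem 4.5). The two known examples are therefore essentially the only regular ones. We then drop regularity and prove that CE is unique among all proper losses, including discontinuous and non-strict ones (Theorem 4.7). At $\delta=0$ there are more solutions, and we parametrize those with a smooth calibrated link for $K\ge4$ (Theorem 4.8). Section 5 applies the classification to the Brier, focal, pairwise and generalized cross-entropy losses.

## 2. Related Work

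Nishino et al. (2022) compared constraints at inference time with constraints at learning time for a fixed hypothesis class. Wang et al. (2023) determined when constrained inference lowers the cross-entropy risk, and Kim (2026) analyzed the benefits of training with a masked cross-entropy. To our knowledge, the only earlier characterization of the losses that preserve relative error is that of Nishino et al. (2024). The sufficiency of OVR and of ordinary CE is their result.

The logarithmic loss has been characterized by locality (McCarthy, 1956; Bernardo, 1979) and by data processing or sufficiency (Jiao et al., 2014; Harremoës, 2017). Our power losses include the $\alpha$-divergences to a target vector, which have their own axiomatizations (Amari, 2009; Trésor et al., 2026). Theorem 4.5 assumes neither properness, locality, a sum form nor a divergence structure. Theorem 4.7 uses a variant of the locality argument near the boundary of the simplex, and needs a different argument to reach the interior.

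Additive separability of scoring functions has been derived from componentwise order sensitivity and from elicitability of the components (Lambert et al., 2008; Fissler & Ziegel, 2016; 2019). The final step of Theorem 4.4 follows the mixed-derivative argument of Fissler & Ziegel (2016). Their result concerns outputs that are optimal for some distribution, whereas our optimal scores may fill only a hypersurface of $\mathbb R^K$. Theorem 4.8 is related to the choice axiom of Luce (1959), although we do not assume that masked outputs represent conditional probabilities. Comparing decision problems through the convexity of a difference of value functions, as in Lemma 4.6, also appears in Whitmeyer (2022).

## 3. Preliminaries

**General notations** Fix $K\ge3$. Let $\Delta$ be the set of probability vectors on $[K]$ with positive entries, $e_j$ the $j$th unit vector, and $\mathbf 1$ the all-ones vector.

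**Multi-class classification** A hypothesis $\mathbf h$ is a measurable map from an input space $\mathcal X$ to an output space $\mathcal A$. Either $\mathcal A=\mathbb R^K$ (scores) or $\mathcal A=\Delta$ (softmax probabilities). A loss $\mathcal L(z,y)$ is real-valued and bounded below, and $R(\mathbf h)=\mathbb E_{(x,y)\sim\mathcal D}\,\mathcal L(\mathbf h(x),y)$. We write
$$L(z)=(\mathcal L(z,y))_{y\in[K]},\qquad F_p(z)=\langle p,L(z)\rangle .$$
A loss is *symmetric* if it is unchanged when labels and output coordinates are permuted together. A loss on $\Delta$ is *proper* if $p$ minimizes $F_p$ for every $p\in\Delta$.

### 3.1. Learning with a Verifier

A requirement function $c$ assigns a nonempty feasible set $T_x\subseteq[K]$ to each input. The constrained hypothesis is $\mathbf h_c(x)=m_{T_x}(\mathbf h(x))$, where $m_T$ is one of two masks:
$$
m^M_T(h)_j=\begin{cases}h_j&j\in T,\\-M&j\notin T,\end{cases}
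\qquad
m^\delta_T(q)_j=\begin{cases}(1-|T^c|\delta)\,q_j/\sum_{i\in T}q_i&j\in T,\\ \delta&j\notin T.\end{cases}
$$
The *score mask*, with level $M>0$, is Equation (2) of Nishino et al. (2024). The *probability mask*, with level $0<\delta<1/K$, is the rule in their Proposition 4.4. We call $m^0_T$ the *hard mask*. When it is used, the loss must also be given finite values on the boundary of $\Delta$.

## 4. Preservation of Relative Errors

Let $R^\star=\inf_{\mathbf g}R(\mathbf g)$ and $R^\star_c=\inf_{\mathbf g}R(\mathbf g_c)$.

**Definition 4.1.** The *amplification factor* of a loss at a given mask level is the least $\kappa\ge1$ such that
$$R(\mathbf h_c)-R_c^\star\le\kappa\,(R(\mathbf h)-R^\star)\quad\text{for all }\mathbf h,\mathcal D,c,$$
and is $\infty$ if no such $\kappa$ exists. The loss *preserves the relative error* if $\kappa=1$. It is *stable* if, for all $p\in\Delta$ and all $T$, the mask $m_T$ maps every minimizer of $F_p$ to a minimizer of $F_p$ on $m_T(\mathcal A)$.

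Stability is condition (i). Put
$$\rho_T(p,z)=F_p(m_T z)-\inf_{z'}F_p(m_Tz'),\qquad \rho=\rho_{[K]}.$$
The inequality in Definition 4.1 is equivalent to
$$\rho_T(p,z)\le\kappa\,\rho(p,z)\quad\text{for all }p\in\Delta,\ z\in\mathcal A,\ T\neq\emptyset. \tag{1}$$
Indeed, (1) is the case of a single input. Conversely, the infima are concave and upper semicontinuous in $p$, so (1) extends along segments to the closed simplex, and we can integrate over $x$. The infima can be taken over a fixed countable set of outputs, so they commute with integration. By (1), $\kappa<\infty$ implies stability.

**Definition 4.2.** A loss is *regular* if the following hold.

- (R1) $L$ is real-analytic on $\mathcal A$.
- (R2) There is a nonempty open $U\subseteq\Delta$ such that $F_p$ has a minimizer for each $p\in U$, and no output is a minimizer for two different $p\in U$.
- (R3) Whenever $m_T(\mathcal A)$ has more than one point, $L$ is nonconstant on it for at least one mask level.

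Condition (R2) holds for every strictly proper loss, in any parametrization. Condition (R3) excludes constrained problems in which all hypotheses tie at every level. Convexity and uniqueness of minimizers are not required.

**Lemma 4.3.** *For a regular loss there are a nonempty open $U_0\subseteq\Delta$ and an analytic map $g:U_0\to\mathcal A$ such that $g(p)$ minimizes $F_p$ and $L\circ g$ has rank $K-1$. If $\mathcal A=\Delta$, then $g$ is a local diffeomorphism, $dL$ is injective at $g(p)$, and the Hessian of $F_p$ at $g(p)$ is positive definite.*

*Proof.* Exhaust $\mathcal A$ by compact polytopes $B_n$. The sets $\{p\in U:\min_{B_n}F_p=\inf F_p\}$ cover $U$. They are closed in $U$, since both sides are finite concave functions of $p$. By Baire's theorem one of them contains a ball. On this ball let $g(p)$ be the lexicographically least minimizer in $B_n$.

This map is definable in the o-minimal structure $\mathbb R_{\rm an}$. A definable map on an open set is analytic on a dense open subset (van den Dries & Miller, 1996). By (R2), $L\circ g$ is injective, so the constant rank theorem gives an open set on which its rank is $K-1$.

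If $\mathcal A=\Delta$, counting dimensions gives the claims on $g$ and $dL$. Let $P$ be a local inverse of $g$. Differentiating $\langle P,dL[v]\rangle=0$ gives
$$\langle P,\nabla^2L[v,v']\rangle=-\langle dP[v'],dL[v]\rangle .$$
If this vanishes for all $v'$, then $dL[v]$ is a multiple of $\mathbf 1$ orthogonal to $P$, so $v=0$. The Hessian is thus nondegenerate, and it is positive semidefinite at a minimizer. □

We call a set of mask levels *accumulating* if it has an accumulation point inside the range of allowed levels. Any interval of levels is accumulating.

### 4.1. Score Masks

**Theorem 4.4.** *For a regular symmetric loss on $\mathbb R^K$, the following are equivalent.*

*(a) It is stable for an accumulating set of levels $M$.*

*(b) It preserves the relative error for every $M$.*

*(c) There are functions $\alpha,\beta$ with $\mathcal L(h,y)=\alpha(h_y)+\sum_{j\ne y}\beta(h_j)$.*

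*Proof.* Under (c), $F_p$ is a sum of functions of single coordinates. Hence $\rho$ is a sum of $K$ nonnegative terms, and $\rho_T$ is the partial sum over $T$. This is the argument of Nishino et al. (2024, Proposition 4.5), and it gives (b). Clearly (b) implies (a).

Assume (a), and take $g$ from Lemma 4.3. The first-order condition for the constrained problem is
$$\langle p,\partial_iL(m^M_T g(p))\rangle=0\qquad(p\in U_0,\ i\in T). \tag{2}$$
The left side is analytic in $M$, so (2) holds for all real $M$. After relabeling and shrinking $U_0$, the map $(g_1,\dots,g_{K-1})$ is a diffeomorphism onto an open set.

We first take $T=\{i\}$. By symmetry, $\partial_iL(m^M_{\{i\}}h)$ has $i$th entry $A(h_i)$ and all other entries $B(h_i)$, where $A,B$ are analytic and independent of $i$. By (R3) we can fix $M$ so that they are not both identically zero. Equation (2) reads
$$p_iA(g_i)+(1-p_i)B(g_i)=0.$$
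If $A\equiv B$, both would vanish on the open range of $g_1$, and hence everywhere. Thus $\theta=B/(B-A)$ is defined off a discrete set. After shrinking $U_0$, we have $p_i=\theta(g_i(p))$ for $i<K$. In particular $\theta$ is nonconstant.

Define
$$r(h)=1-\sum_k\theta(h_k),\qquad P^j(h)=(\theta(h_1),\dots,\theta(h_K))+r(h)e_j .$$
Equation (2) with $T=[K-1]$ and arbitrary $M$ says that $\langle P^K,\partial_iL\rangle=0$ for $i<K$ on an open subset of $\mathbb R^K$. Clearing denominators extends this identity to every point where it is defined. By symmetry,
$$\langle P^j(h),\partial_iL(h)\rangle=0\quad\text{for all }i\ne j .$$

Work on a nonempty open set where $r\ne0$. Subtracting these equations for two values of $j$ shows that all entries of $\partial_iL$ other than the $i$th are equal. Any one of the equations then gives
$$\partial_iL(h)=\omega_i(h)\,(e_i-\theta(h_i)\mathbf 1)$$
for an analytic scalar function $\omega_i$. For $i\ne j$, equality of mixed derivatives yields
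$$\partial_j\omega_i\,(e_i-\theta(h_i)\mathbf 1)=\partial_i\omega_j\,(e_j-\theta(h_j)\mathbf 1).$$
Since $K\ge3$, the vectors $e_i,e_j,\mathbf 1$ are independent, so both sides vanish. By analyticity, $\partial_i\partial_jL=0$ on $\mathbb R^K$. Each $\mathcal L(\cdot,y)$ is therefore a sum of univariate functions, and symmetry gives (c). □

### 4.2. Probability Masks

Let $\phi_s(t)=(1-t^s)/s$ for $s\neq0$, and $\phi_0(t)=-\ln t$. A *power loss with exponent $s\in\mathbb R$* is a loss of the form
$$
L(q)=\begin{cases}\mathbf b+\sum_j\mathbf a_j\,\phi_s(q_j)&(s\ne1),\\[2pt]
\mathbf b+\sum_j\mathbf a_j\,q_j+\mathbf d\sum_jq_j\ln q_j&(s=1),\end{cases}
$$
with constant vectors $\mathbf a_j,\mathbf b,\mathbf d\in\mathbb R^K$. The next theorem needs no symmetry.

**Theorem 4.5.** *Let $\mathcal L$ be a regular loss on $\Delta$.*

*(a) It is stable for an accumulating set of levels $\delta$ if and only if it is a power loss.*

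*(b) It preserves the relative error for an accumulating set of levels $\delta$ if and only if*
$$\mathcal L(q,y)=b_y-\sum_ja_{jy}\ln q_j\qquad\text{with all }a_{jy}\ge0 .$$

*In each case the property then holds at every level.*

*Proof.* **Sufficiency.** Fix a power loss, $p\in\Delta$ and $T\ne[K]$. Write $t=\sum_{j\in T}q_j$ and $\bar q=(q_j/t)_{j\in T}$. We have $\phi_s(tu)=t^s\phi_s(u)+\phi_s(t)$ and $tu\ln(tu)=t\,u\ln u+u\,t\ln t$. Hence
$$F_p(q)=t^sG(\bar q)+C,$$
where $G$ is a function of $\bar q$ alone and $C$ depends only on $(q_j)_{j\notin T}$. With $\varepsilon=G-\inf G$, this gives
$$\rho_T(p,q)=(1-|T^c|\delta)^s\,\varepsilon(\bar q),\qquad \rho(p,q)\ge t^s\,\varepsilon(\bar q). \tag{3}$$
The second relation is an equality when $q$ agrees outside $T$ with a minimizer of $F_p$. By (3), every power loss is stable, and those with $s=0$ preserve the relative error.

**Necessity in (a).** By Lemma 4.3, $g$ has an analytic inverse $P$ on a nonempty convex open $V\subseteq\Delta$. We shrink $V$ when needed, keeping it convex.

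Let $X_k$ denote differentiation along the vector field $e_k-q$. Then $Y_{ij}=X_i-X_j$ is differentiation along $e_i-e_j$. Direct calculation gives $\sum_kq_kX_k=0$ and $[X_k,X_l]=X_l-X_k$. Consequently,
$$[X_k,Y_{ij}]=Y_{ij},\qquad X_kY_{ij}+X_iY_{jk}+X_jY_{ki}=0. \tag{4}$$
Put $Z_k=X_kL$ and $D_{ij}=Y_{ij}L=Z_i-Z_j$. On $V$ these vectors are orthogonal to $P$. Also $\sum_kq_kZ_k=0$ and $dL=\sum_kZ_k\,dq_k$.

*Step 1: $X_kD_{ij}$ is a multiple of $D_{ij}$ for distinct $i,j,k$.* Stability gives
$$\langle P(q),D_{ij}(m_T^\delta q)\rangle=0\qquad(q\in V,\ i,j\in T\neq[K]). \tag{5}$$
By analyticity, (5) holds for all $0<\delta<1/|T^c|$.

For $T=[K]\setminus\{k\}$, the curve $\delta\mapsto m^\delta_Tq$ passes through $q$ at $\delta=q_k$, with velocity $(e_k-q)/(1-q_k)$. Differentiating (5) there gives $\langle P,X_kD_{ij}\rangle=0$. Since $\langle P,D_{ij}\rangle\equiv0$, we also get $\langle X_kP,D_{ij}\rangle=0$. The $K-1$ vectors $P$ and $X_kP$ ($k\ne i,j$) are independent, so the nonzero vector $D_{ij}$ spans their orthogonal complement.

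By (R3) there is a level at which $w(q)=D_{ij}(m^\delta_{\{i,j\}}q)$ is not identically zero. Shrink $V$ so that $w\ne0$ on it. The vector $w$ depends only on $q_i/q_j$, so $X_kw=0$ for $k\ne i,j$. By (5), $w$ is orthogonal to $P$, and hence to each such $X_kP$. Thus $D_{ij}=fw$ for a nonvanishing scalar function $f$, and
$$X_kD_{ij}=\lambda^k_{ij}D_{ij},\qquad \lambda_{ij}^k=X_kf/f .$$

*Step 2: all the multipliers agree.* Applying the second identity in (4) to $L$ gives
$$\lambda^k_{ij}D_{ij}+\lambda^i_{jk}D_{jk}+\lambda^j_{ki}D_{ki}=0 .$$
Since $dL$ is injective, every linear relation among these vectors is a multiple of $D_{ij}+D_{jk}+D_{ki}=0$. So $\lambda^k_{ij}$ depends only on the set $\{i,j,k\}$. If $l$ is a fourth label, applying $X_l$ to this relation gives $\lambda^l_{ij}=\lambda^l_{jk}=\lambda^l_{ki}$. Triples sharing two labels therefore have the same multiplier. Hence there is a single analytic function $s$ on $V$ with
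$$X_kD_{ij}=(1-s)D_{ij}\qquad(i,j,k\text{ distinct}). \tag{6}$$
By (4), $Y_{ij}Z_k=-sD_{ij}$. The directions $e_i-e_j$ with $i,j\neq k$ span the kernel of $dq_k$, so there are vector-valued functions $S_k$ with
$$dZ_k+s\,dL=S_k\,dq_k. \tag{7}$$

*Step 3: $s$ is constant if $K\ge4$.* For distinct $i,j,k,l$, apply $[X_k,X_l]=X_l-X_k$ to $D_{ij}$. By (6), the left side is $-(Y_{kl}s)D_{ij}$ and the right side is zero. Thus $Y_{kl}s=0$ for all $k\ne l$.

*Step 4: $s$ is constant if $K=3$.* Differentiating $\sum_kq_kZ_k=0$ gives $\sum_kq_k\,dZ_k=-dL$. Multiplying (7) by $q_k$ and summing therefore gives
$$\sum_k\big(q_kS_k-(s-1)Z_k\big)\,dq_k=0.$$
So $N=q_kS_k-(s-1)Z_k$ does not depend on $k$, and
$$dZ_k=-s\,dL+\big((s-1)Z_k+N\big)\frac{dq_k}{q_k}. \tag{8}$$
Evaluate (8) on $X_k$ and pair it with $P$. The left side becomes $\langle P,\nabla^2L[e_k-q,e_k-q]\rangle$, which is positive by Lemma 4.3. Hence $\langle P,N\rangle\ne0$.

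Read indices modulo 3, and put
$$Y_k=Y_{k+1,k+2},\qquad s_k=Y_ks,\qquad E=\sum_ks_kZ_k,\qquad \Omega=dq_1\wedge dq_2.$$
Every one-form $\eta$ satisfies $\eta\wedge dq_k=-\eta(Y_k)\Omega$. In particular $ds\wedge dL=-E\,\Omega$. The exterior derivative of (8) is
$$0=-ds\wedge dL+\big(Z_k\,ds+(s-1)\,dZ_k+dN\big)\wedge\frac{dq_k}{q_k}.$$
Using $Y_kZ_k=-sY_kL$, we obtain
$$Y_kN=q_kE-s_kZ_k+s(s-1)Y_kL. \tag{9}$$

Now apply $X_k$ to (9) and sum over $k$. The left side vanishes, since $\sum_kX_kY_k=0$ by (4). The three terms on the right give
$$
\begin{aligned}
\sum_kX_k(q_kE)&=2E,\\
\sum_kX_k(s_kZ_k)&=\sum_k\Big(X_ks_k+\frac{(s-1)s_k}{q_k}\Big)Z_k+(1-2s)E+\Big(\sum_k\frac{s_k}{q_k}\Big)N,\\
\sum_kX_k\big(s(s-1)Y_kL\big)&=(2s-1)\sum_k(X_ks)(Z_{k+1}-Z_{k+2})=(1-2s)E .
\end{aligned}
$$
The middle line uses (8) and $\sum_ks_k=0$. Therefore
$$\sum_kv_kZ_k=\Big(\sum_k\frac{s_k}{q_k}\Big)N,\qquad v_k:=2s_k-X_ks_k-\frac{(s-1)s_k}{q_k}.$$
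Pairing with $P$ gives $\sum_ks_k/q_k=0$. Together with $\sum_k s_k=0$ and $\sum_kX_kY_ks=0$, this gives $\sum_kv_k=0$. So $v$ is a tangent vector with $dL[v]=0$, and hence $v=0$.

Shrink $V$ so that $q_1,q_2,q_3$ are distinct. The vector $(s_k)$ is orthogonal to $\mathbf 1$ and to $(1/q_k)$. Thus $s_k=\mu\ell_k$ for an analytic function $\mu$, where $\ell_k=1/q_{k+1}-1/q_{k+2}\ne0$. Since $X_k\ell_k=\ell_k$, the equation $v_k=0$ becomes
$$X_k\mu=\Big(1-\frac{s-1}{q_k}\Big)\mu .$$
Multiplying by $q_k$ and summing gives $(4-3s)\mu=0$. If $\mu$ were nonzero on an open set, then $s=4/3$ there, so all $s_k$ would vanish and $\mu=0$. Hence $\mu\equiv0$, and $s$ is constant.

*Step 5: integration.* With $s$ constant, (7) shows that $Z_k+sL=\psi_k(q_k)$ for a function $\psi_k$ of one variable. Then $D_{ij}=\psi_i(q_i)-\psi_j(q_j)$ and $dL=\sum_j\psi_j\,dq_j$. Substituting into (6) gives
$$q_i\psi_i'(q_i)+(1-s)\psi_i(q_i)=q_j\psi_j'(q_j)+(1-s)\psi_j(q_j).$$
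Since $q_i$ and $q_j$ vary independently, both sides equal a constant vector $\mathbf d$. Solving this differential equation gives
$$\psi_j(t)=-\mathbf a_jt^{s-1}+\frac{\mathbf d}{1-s}\quad(s\ne1),\qquad \psi_j(t)=\mathbf a_j+\mathbf d\ln t\quad(s=1).$$
As $\sum_jdq_j=0$, integration shows that $L$ is a power loss on $V$. By analyticity it is one on $\Delta$.

**Necessity in (b).** By (a), the loss is a power loss. Theorem 5.2, whose proof does not use (b), shows that $\kappa>1$ at every level unless $s=0$. Boundedness below then forces $a_{jy}\ge0$. □

### 4.3. Proper Losses without Smoothness

We now remove (R1)–(R3) for proper losses. For $u\in(0,\infty)^K$, write $|u|=\sum_ju_j$ and $q=u/|u|$, and evaluate $L$ and $m_T$ at $u$ through $q$. Following Savage (1971), define the functions
$$H_T(u)=\langle u,L(m_Tu)\rangle,\qquad H=H_{[K]},$$
which are homogeneous of degree one.

**Lemma 4.6.** *Suppose a proper loss preserves the relative error at a level $\delta\in[0,1/K)$. Then $H_T$ is concave with supergradient $L(m_Tu)$ at $u$, and $H-H_T$ is concave. For $k\notin T$, the entry $L_k$ is constant on $m_T(\Delta)$.*

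*Proof.* Stability gives $H_T(u)=\min_{q'}\langle u,L(m_Tq')\rangle$. Inequality (1) with $\kappa=1$ gives
$$H(u)-H_T(u)=\min_{q'}\langle u,L(q')-L(m_Tq')\rangle,$$
with the minimum attained at $q'=q$. Both functions are thus minima of linear functions.

Increasing $u_k$ for $k\notin T$ leaves $m_Tu$ unchanged. Letting $u_k\to\infty$ in $\langle u,L(m_Tq')-L(m_Tu)\rangle\ge0$ gives $L_k(m_Tq')\ge L_k(m_Tu)$ for all $q'$ and $u$. □

**Theorem 4.7.** *A proper loss preserves the relative error for all sufficiently small $\delta>0$ if and only if $\mathcal L(q,y)=b_y-a\ln q_y$ with $a\ge0$.*

*Proof.* Sufficiency follows from (3). Assume preservation for all $0<\delta<\delta_0\le1/K$.

*Step 1: the loss near the boundary.* Lemma 4.6 with $T=[K]\setminus\{k\}$ gives $L_k(q)=\varphi_k(q_k)$ whenever $q_k<\delta_0$. Since $L$ is a supergradient of the concave function $H$, each $\varphi_k$ is nonincreasing, and $\nabla H=L$ almost everywhere.

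On $\{q_i,q_j<\delta_0\}$ with $i\neq j$, we have $\partial_j\partial_iH=-q_i\varphi_i'(q_i)/|u|$ in the sense of distributions. Symmetry of mixed derivatives gives $q_i\varphi'_i(q_i)=q_j\varphi_j'(q_j)$. As $K\ge3$, the variables $q_i,q_j$ range independently over $(0,\delta_0)$, so both sides equal one constant $-a$. By monotonicity, $a\ge0$ and $\varphi_k(t)=b_k-a\ln t$ for every $t<\delta_0$.

Put $\tilde L_k=L_k-b_k+a\ln q_k$ and $\tilde H(u)=\langle u,\tilde L(u)\rangle$. It suffices to show that $\tilde H=0$. Then $H$ is smooth, and its unique supergradient has the claimed form.

*Step 2: reduction to faces.* Along every line, $\tilde H$ is locally Lipschitz, and its derivative is given almost everywhere by $\tilde L$. Moreover, $\tilde L_k=0$ where $q_k<\delta_0$. On the convex cone
$$O_T=\{u:q_k<\delta_0\text{ for all }k\notin T\}$$
we therefore have $\tilde H(u)=G_T(u_T)$, where $G_T$ is defined on $(0,\infty)^T$ and is homogeneous of degree one. In particular $G_{\{j\}}=\gamma_ju_j$ for constants $\gamma_j$. Since $O_{T\setminus\{i\}}\subseteq O_T$, for $i\in T$ and $|T|\geq 2$ we have
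$$G_T=G_{T\setminus\{i\}}\quad\text{wherever }u_i<\delta_0\textstyle\sum_{j\in T}u_j. \tag{10}$$

Let $T=\{i,j\}$, $\delta<\delta_0$ and $z=m^\delta_Tu\in O_T$. Then $\langle u,\tilde L(z)\rangle=G_{ij}(u_i,u_j)$, so
$$H-H_T=\tilde H-G_{ij}-a\sum_ku_k\ln(q_k/z_k).$$
The last sum is constant along $e_i-e_j$. By Lemma 4.6,
$$\tilde H-G_{ij}\ \text{ is concave along every line with direction }e_i-e_j. \tag{11}$$

*Step 3: the functions $G_{ij}$ vanish.* Let $i,j,k$ be distinct. If $u_k$ is large and the coordinates outside $\{i,j\}$ are fixed, the whole segment $u_i+u_j=1$ lies in $O_{\{k\}}$. There $\tilde H=\gamma_ku_k$ is constant. By (11) and homogeneity, $G_{ij}$ is convex. This holds for every pair.

Next fix any $u_j,u_k$ and make the other coordinates small. By (10), near this point
$$\tilde H-G_{ij}=G_{jk}(u_j,u_k)-\gamma_ju_j.$$
By (11), $G_{jk}$ is locally concave in $u_j$. Being also convex and homogeneous, it is linear. By (10), it equals $\gamma_ju_j$ on one open set and $\gamma_ku_k$ on another. Hence it is zero.

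*Step 4: induction on $|T|$.* By (11), $\tilde H$ is now concave along each $e_i-e_j$, and so is $G_T$ for $i,j\in T$. Let $|T|\ge3$, and consider a maximal segment in $(0,\infty)^T$ with this direction. By (10) and induction, $G_T$ vanishes near both ends. A concave function with this property is zero. Taking $T=[K]$ gives $\tilde H=0$. □

### 4.4. Extension to Hard Masks

At $\delta=0$ there is only one level, and the loss on the faces need not be determined by its values on $\Delta$. Even so, the link between outputs and probabilities must be a softmax with a temperature.

**Theorem 4.8.** *Let $K\ge4$. Suppose $L$ is continuous on $\Delta$ and has a nonzero derivative along each open edge of the simplex. Suppose $g$ is a smooth diffeomorphism of $\Delta$ such that $g(p)$ minimizes $F_p$ on $\Delta$ and $\operatorname{argmax}g(p)\subseteq\operatorname{argmax}p$. Then the loss preserves the relative error under hard masks if and only if*
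$$L(m^0_Tq)=\mathbf b_T+\nabla G_T(q_1^\tau,\dots,q_K^\tau)\qquad(q\in\Delta,\ T\ne\emptyset),$$
*where $\tau>0$, the $\mathbf b_T$ are constant vectors, each $G_T$ is a differentiable concave function of $u_T$ that is homogeneous of degree one, and each $G_{[K]}-G_T$ is concave.*

*Proof.* For a loss of this form, $\rho_T(p,q)=\langle p,\nabla G_T(q^\tau)\rangle-G_T(p)$. With $J=G_{[K]}-G_T$, concavity and homogeneity give
$$\rho-\rho_T=\langle p,\nabla J(q^\tau)\rangle-J(p)\ge0.$$

Conversely, let $P(h)=g^{-1}(\operatorname{softmax}h)$, and let subscripts on $P$ denote derivatives in $h$. The vectors $P_k$ span $\mathbf 1^\perp$, and their only relation is $\sum_kP_k=0$.

Let $w\ne0$ be the derivative of $L$ along the edge at $m^0_{\{i,j\}}(\operatorname{softmax}h)$. It depends only on $h_i-h_j$, and stability gives $w\perp P$. Hence $w\perp P_k$ and $w\perp P_{kl}$ for $k,l\notin\{i,j\}$. It follows that $\langle w,P_i\rangle=-\langle w,P_j\rangle\ne0$. In any expansion of $P_{kl}$ in the vectors $P_n$, the coefficients of $P_i$ and $P_j$ are therefore equal.

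Subtracting a multiple of $\sum_nP_n$ gives $P_{kk}\in\mathbb RP_k$ and $P_{kl}=\alpha_{kl}P_k+\alpha_{lk}P_l$ for $k\ne l$. The identity $\sum_lP_{kl}=0$ shows that $\alpha_{lk}=:\alpha_k$ is independent of $l$. Thus
$$P_{kl}=\alpha_lP_k+\alpha_kP_l\qquad(k\ne l).$$

For distinct $k,l,n$, the vectors $P_k,P_l,P_n$ are independent because $K\ge4$. Comparing the coefficients of $P_k$ in $\partial_nP_{kl}=\partial_kP_{nl}$ gives $\partial_n\alpha_l=\alpha_l\alpha_n$. This is symmetric in $l,n$, so $\alpha_k=-\partial_k\ln\zeta$ for a positive function $\zeta$ on $\mathbb R^K$. The function $\tau=-\sum_l\alpha_l$ is constant, since shift invariance gives $\partial_n\tau=-\sum_l\partial_l\alpha_n=0$.

For $Q=\zeta P$, these equations give $\partial_k\partial_lQ=0$ for $k\ne l$, and $\sum_k\partial_kQ=\tau Q$. Hence $\partial_k^2Q=\tau\partial_kQ$. If $\tau=0$, then $Q$ is affine with positive entries on all of $\mathbb R^K$. It is then constant, which is impossible. So $\tau\neq0$ and $Q=\sum_k\mathbf a_ke^{\tau h_k}$.

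Since $P$ is onto $\Delta$, the matrix with columns $\mathbf a_k$ maps the positive orthant onto itself. Thus $\mathbf a_k=\beta_ke_{\pi(k)}$ for a permutation $\pi$ and constants $\beta_k>0$. The argmax condition at $h=0$ makes all $\beta_k$ equal. If $\tau<0$, the largest entry of $P(h)$ is determined by the smallest entry of $h$, which contradicts the argmax condition. So $\tau>0$, and the same condition gives $\pi=\mathrm{id}$. Therefore $g^{-1}(q)\propto q^\tau$.

This reparametrization commutes with hard masks, so we may assume that the loss is proper. Lemma 4.6 then gives $H_T(u)=\langle\mathbf b_T,u\rangle+G_T(u_T)$, together with both concavity claims. The function $H$ has a continuous supergradient, so it is differentiable. Its concave summands $H_T$ and $H-H_T$ are then differentiable too, and $L(m_T^0u)=\nabla H_T(u)$. □

For example, $G_T=\sum_{\{i,j\}\subseteq T}u_iu_j/(u_i+u_j)$ with $\tau=1$ gives a bounded proper loss that preserves the relative error under hard masks. Positivity of $\delta$ is therefore essential in Theorems 4.5 and 4.7.

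## 5. Losses that Do Not Preserve the Relative Error

If a loss is unstable, some hypothesis has zero relative error before masking and positive relative error after it. No amplification factor is then finite. The classification detects this from the formula of the loss.

**Corollary 5.1.** *The following losses are unstable at all levels outside a discrete set.*

*(a) Under score masks: every regular symmetric loss that is invariant under $h\mapsto h+t\mathbf 1$. This includes CE and the pairwise logistic and exponential losses.*

*(b) Under probability masks: the Brier loss $\|q-e_y\|^2$, the pairwise logistic loss $\sum_{j\ne y}\ln(1+q_j/q_y)$, and the focal loss $\varphi(q_y)=-(1-q_y)^\gamma\ln q_y$ with $\gamma>0$ (Lin et al., 2017).*

*Proof.* For the named losses, (R1) and (R3) are immediate. The optimal probability vector is uniquely $q=p$ for CE, Brier and pairwise logistic, and $q\propto\sqrt p$ for pairwise exponential. The focal loss has minimizers because $\varphi(0+)=\infty$. They determine $p$ through $p_y\propto-1/\varphi'(q_y)$. So (R2) holds in all cases.

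(a) If a loss of OVR form is shift invariant, then $\alpha'(h_1)+\sum_{j>1}\beta'(h_j)\equiv0$, so it is affine. Being bounded below, it is constant, contrary to (R2). Theorem 4.4 gives the claim.

(b) For a power loss, $D_{ij}(tq+(1-t)e_k)=t^{s-1}D_{ij}(q)$ for distinct $i,j,k$ and $0<t\le1$. Take $q_i\ne q_j$. The $i$th entry on the left is $2t(q_i-q_j)-2$ for Brier and $\varphi'(tq_i)$ for focal. For pairwise logistic, the $k$th entry is
$$\frac{t(q_j-q_i)}{(1-t(1-q_i-q_k))\,(1-t(1-q_j-q_k))}.$$
None of these is a constant times a power of $t$. Theorem 4.5(a) gives the claim. □

### 5.1. Worst-case Analyses

Power losses with $s\ne0$ keep optimal hypotheses optimal, but they amplify the error of other hypotheses. The sign of $s$ governs the size of this effect.

**Theorem 5.2.** *Consider a regular power loss with exponent $s$ at a level $0<\delta<1/K$. Let $t_\delta=1-(K-2)\delta$.*

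*(a) If $s\le0$, then $\kappa=t_\delta^{\,s}$.*

*(b) If $s>0$, then $\kappa\ge(Kt_\delta/2)^s>1$.*

*(c) The generalized cross-entropy $\mathcal L(q,y)=\phi_s(q_y)$ with $0<s<1$ (Zhang & Sabuncu, 2018) is stable, but has $\kappa=\infty$.*

*Proof.* For the upper bound in (a), note that $\varepsilon=0$ when $|T|=1$. When $|T|\ge2$, we have $(1-|T^c|\delta)^s\le t_\delta^s$ and $t^s\ge1$. So (3) gives $\kappa\le t_\delta^s$. This settles $s=0$.

For the lower bounds, take $p\in U_0$ and $q^\star=g(p)$ from Lemma 4.3. Let $T$ index the two smallest entries of $q^\star$, with sum $t^\star\le2/K$. The Hessian at $q^\star$ is positive definite, so $\varepsilon\not\equiv0$.

If $s<0$, then $G(\bar q)=\sum_{j\in T}\langle p,\mathbf a_j\rangle\phi_s(\bar q_j)$, and $\phi_s(0+)=\infty$. Since $G$ is nonconstant and bounded below, it is unbounded above. Fix the entries of $q$ outside $T$ and let $\varepsilon(\bar q)\to\infty$. Then $\rho=t^s\varepsilon+O(1)$, so $\rho_T/\rho\to(t_\delta/t)^s$. Letting $t\to1$ proves (a).

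If $s>0$, choose $q$ equal to $q^\star$ outside $T$, with $\varepsilon(\bar q)>0$. The equality case of (3) gives $\kappa\ge(t_\delta/t^\star)^s$. Since $t_\delta>2/K$, this proves (b).

For generalized cross-entropy, the unique minimizer is $q^\star\propto p^{1/(1-s)}$ for every $p\in\Delta$. The same bound applies with $t^\star$ arbitrarily small, which proves (c). □

For example, the pairwise exponential loss equals $1/q_y-1=\phi_{-1}(q_y)$. Its amplification factor is exactly $1/(1-(K-2)\delta)$.

## 6. Discussion

**Relation to the previous results** Theorems 4.4 and 4.5 are converses of Propositions 4.5 and 4.4 of Nishino et al. (2024), respectively. They also show that the two masks are not interchangeable: CE preserves the relative error under probability masks, but is unstable under score masks. That paper requires scores to exceed $-M$. The necessity proof of Theorem 4.4 also applies under this convention when stability holds for all large $M$, since we may shrink $U_0$ so that $g$ is bounded.

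**Role of the assumptions** Analyticity in Theorem 4.4 cannot be weakened to smoothness. Add to $\|h-e_y\|^2$ a symmetric smooth nonnegative bump supported in $(2,3)^K$. This does not decrease $\rho$ and leaves $\rho_T$ unchanged for $T\ne[K]$. The resulting loss preserves the relative error without having OVR form.

Nor can (R2) be dropped. Consider the label-independent analytic loss $\sum_jh_j^2-\prod_jh_j^2e^{-h_j^2}$. The product is at most each $h_j^2$, so $\rho_T\le\sum_{j\in T}h_j^2\le\rho$ for $T\ne[K]$. This loss does not have OVR form either.

**Limitations** The pairwise zero-one, ramp and sigmoid losses studied by Nishino et al. (2024) are not regular, so Theorem 4.4 does not cover them. We have not classified asymmetric losses under score masks, or hard masks for $K=3$. We do not know whether (R3) can be removed.

## 7. Conclusion

For regular losses, the preservation of relative error can be read from the formula of the loss. Score masks require the one-versus-rest form among symmetric losses, and probability masks require cross-entropy, possibly with soft targets. Among proper losses, cross-entropy is unique without any regularity assumption. A guarantee for inference-time constraints therefore depends on choosing the loss and the mask together.
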